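# Polylogarithmic Approximation for Competitive Co-Activity Maximization in Strongly Connected Social Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— One proposed remedy for echo chambers is to seed two opposing campaigns so that their supporters meet along many edges. Mao, Wu, and Du formalized this as co-activity maximization for campaigns that spread independently. With $k$ seeds per campaign, their guarantee is of order $1/k$. They asked for a slower decay and for a treatment of competing campaigns. This article studies the competitive problem in which seeds are stubborn and all other users keep revising their opinions. For every strongly connected directed influence network with nonnegative activity strengths, we give a randomized polynomial-time algorithm. Its expected co-activity at equilibrium is an $\Omega(1/\log^6(2k))$ fraction of the optimum in the voter model and an $\Omega(1/\log^2(2k))$ fraction in the DeGroot model. Unequal budgets $k=k_r\le k_b$ cost a further factor $\lceil k_b/k_r\rceil$. In contrast, if users keep the first opinion that reaches them, with ties going to a fixed campaign, approximation within $k^{1-\epsilon}$ is NP-hard even on strongly connected networks.**

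***Index Terms*— Approximation algorithm, co-activity, competitive diffusion, martingale, voter model.**

## I. Introduction

Users of social media often hear mainly from people who already agree with them. A platform that wants to counter this can recruit advocates for both sides of an issue and place them so that opposing supporters come into contact. Mao, Wu, and Du [1] measure this contact by *co-activity*, the total strength of the edges that join the two sides.

In [1], the campaigns spread independently and a user may adopt both. For seed budgets $k_r\le k_b$, the guarantee obtained there is essentially
$$\frac{1}{(1+4\lceil k_b/k_r\rceil)\,k_r}.$$
The factor $k_r$ comes from crediting each seed only for its interaction with a designated partner. Two of the questions left open in [1] are whether the decay with the budget can be slowed, and what happens when the campaigns compete.

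Competition appears to make the problem harder. Seeds still complement each other, because disagreement needs two sides. They can now also obstruct each other. If a community receives all its news through one user, seeding that user ends the disagreement in the community. The objective is therefore not even monotone.

We show that, for two standard models of continuing competition, the loss can nevertheless be made polylogarithmic in the budget and independent of the network size. Our contributions are as follows.

1) For the voter and DeGroot models on strongly connected directed networks, we give a randomized polynomial-time algorithm with expected guarantee
$$\Omega\!\left(\frac{1}{\lceil k_b/k_r\rceil\,\log^{d}(2k_r)}\right),$$
where $d=6$ for the voter model and $d=2$ for the DeGroot model (Theorem 4). The voter result accounts for the exact correlations between users.

2) We prove a structure theorem for these models on the same networks (Theorem 3). Up to polylogarithmic factors, the value of an optimal seed set is captured by *stars*. Each star has one center and its own budget of further seeds, and the total budget is linear. This replaces the fixed pairing of [1].

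3) We show that competition and strong connectivity alone are not enough. If users never revise their first opinion and red wins ties, a $k^{1-\epsilon}$-approximation is NP-hard (Theorem 2).

Our guarantees concern the competitive models. They do not improve the ratio for the independent models of [1].

Section II reviews earlier work and Section III defines the problem. Section IV gives the hardness results and the structure theorem. Section V presents the algorithm and Section VI concludes. All proofs are in the Appendix.

## II. Related Works

The closest works are [1] and the node-level co-exposure problem of Tu, Aslay, and Gionis [2]. Both follow the exposure balancing problem of Garimella et al. [3]. When all propagation probabilities vanish, the problem of [1] with equal budgets is Densest $k$-Subgraph up to a constant factor. It therefore has no polynomial-time $o(k)$-approximation under the Strongish Planted Clique Hypothesis [4].

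In the voter [5] and DeGroot [6] models, stubborn agents have mostly been placed to maximize the share of one side [7], [8], which is a monotone objective. Vendeville, Zhou, and Guedj [9] compute pairwise disagreement in the voter model for given zealots. Its average over edges, known as the active link density, is our objective with uniform strengths. Leader placement for opinion diversity has been studied on paths, cycles, and trees [10]. Work on maximizing disagreement in the Friedkin–Johnsen model [11], [12] changes innate opinions, so the quadratic form being maximized stays fixed. We know of no earlier polylogarithmic guarantee for our objective on general networks. Obstruction between selected nodes also occurs, with a linear objective, in assortment optimization under Markov chain choice [13].

We borrow several tools. These are Tetali's extension of Foster's theorem [14], the approximately stable committees of Jiang, Munagala, and Wang [15], the quasi-kernels of Chvátal and Lovász [16], continuous greedy [17], [18], and multiplicative weights [19]. Our coverage functions are analogues of the reverse-reachable sets of [20] and [1].

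## III. Problem Definition

### A. Preliminaries

The input consists of the following.

1) A loopless directed graph $G=(V,E)$ with $n\ge2$ nodes.
2) A rational influence rate $b_e\ge0$ and a rational activity strength $a_e\ge0$ for every edge $e$. We assume that the edges of positive rate form a strongly connected graph on $V$.
3) Budgets $1\le k_r\le k_b\le n$ for the red and blue campaigns.

### B. Propagation Models

The seed sets $S_r,S_b$ are disjoint and nonempty, and seeds never change color.

1) *Voter model.* Each non-seed $v$ copies the current color of $u$ at rate $b_{(u,v)}$. Colors are drawn from the unique stationary distribution. This is the live-edge choice of the linear threshold model, made repeatedly.

2) *DeGroot model.* Red seeds have leaning $1$ and blue seeds have leaning $0$. Every other leaning is the $b$-weighted average of the leanings of the node's in-neighbors. Each user is independently red with probability equal to its leaning, and is otherwise blue.

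**Problem 1 (Competitive Co-Activity Maximization).** Subject to $|S_r|\le k_r$ and $|S_b|\le k_b$, maximize
$$\mathrm{CA}(S_r,S_b)=\sum_{e=(u,v)\in E}a_e\Pr[u\text{ and }v\text{ have different colors}].$$
The optimum is denoted by $\mathrm{OPT}$.

### C. Possible-World Semantics

A *walk* is the continuous-time Markov chain that jumps from $v$ to $u$ at rate $b_{(u,v)}$. For $Z\ne\emptyset$, let $h_v^Z(s)$ be the probability that $s$ is the first node of $Z$ visited by a walk from $v$. Time zero counts as a visit. Put
$$p_v(s\mid T)=h_v^{T\cup\{s\}}(s),$$
and write $p_v(s\mid z)$ when $T=\{z\}$.

For $e=(u,v)$, run independent walks $X,Y$ from $u,v$, and freeze each at its first visit to $Z$. In the voter model, let $M\in(0,\infty]$ be their first meeting time. In the DeGroot model, set $M=\infty$.

For $Z=S_r\cup S_b$, the probability that $u$ and $v$ disagree is the probability that $M=\infty$ and the seeds $X_\infty,Y_\infty$ have different colors. For the voter model, this is the standard duality with coalescing walks [5], [7]. For the DeGroot model, it holds because leanings are absorption probabilities. Define
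$$\Phi_e(Z)=\Pr[M=\infty,\ X_\infty\ne Y_\infty],\qquad \Phi(Z)=\sum_e a_e\Phi_e(Z),$$
$$\rho_e(Z,s)=\Pr[M=\infty,\ \text{exactly one of }X_\infty,Y_\infty\text{ equals }s].$$
Then $\sum_{s\in Z}\rho_e(Z,s)=2\Phi_e(Z)$. Set $\Phi(\emptyset)=0$. These quantities are absorption probabilities of chains on $V$ or $V^2$, so they can be computed exactly in polynomial time.

Let $K=2k_r$ and $\Phi^*=\max_{|Z|\le K}\Phi(Z)$. The first lemma lets us ignore colors.

**Lemma 1.** $\mathrm{OPT}\le\lceil k_b/k_r\rceil\Phi^*$. If $2\le|Z|\le K$, a uniformly random split of $Z$ into two parts whose sizes differ by at most one is feasible, and its expected co-activity is at least $\Phi(Z)/2$.

## IV. Theoretical Analysis

### A. Hardness

**Theorem 1.** In both models, Problem 1 is NP-hard to approximate within any constant factor smaller than $17/16$, even if $k_r=k_b$.

For comparison, consider the *first-arrival model*. This is the competitive independent cascade of [21] with every transmission probability equal to one. In each round, every uncolored node with a colored in-neighbor takes that color permanently, and red wins ties.

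**Theorem 2.** For every $\epsilon>0$, co-activity maximization in the first-arrival model with $k_r=k_b=k$ is NP-hard to approximate within $k^{1-\epsilon}$. This holds on strongly connected networks with strengths in $\{0,1\}$.

### B. Approximation

Fix $e=(u,v)$ and a node $z$, and freeze the two walks at $z$ only. Let $R_{e,z}$ be the set of nodes other than $z$ that either walk occupies at some time before $M$. Define
$$f_{e,z}(U)=\Pr[R_{e,z}\cap U\ne\emptyset].$$
This function is monotone, submodular, and computable in polynomial time.

The next lemma says that disagreement arises whenever a walk reaches, before the meeting, a node whose absorption probabilities differ from those of $u$.

**Lemma 2.** Let $e=(u,v)$, $z\in S$, $I\subseteq S$, and $S\setminus\{z\}\subseteq U\subseteq V\setminus\{z\}$. Suppose every $y\in U$ satisfies
$$\sum_{s\in I}\Big(\sqrt{h_y^S(s)}-\sqrt{h_u^S(s)}\Big)^2\ge\beta .$$
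Then $\beta f_{e,z}(U)\le12\sum_{s\in I}\rho_e(S,s)$.

Let $\kappa\ge1$ be the absolute constant of Lemma 5 below, and set
$$J=1+\lfloor\log_2K\rfloor,\qquad
c=\begin{cases}1/(256\kappa J)&\text{(voter)},\\ 1/4&\text{(DeGroot)},\end{cases}
\qquad \eta=c/16 .$$
The *blockers* of $u$ with respect to $z$ are the nodes of
$$B_u(z)=\{s\ne z:\ p_u(s\mid z)>1-\eta\}.$$
If no blocker is seeded, coverage approximates disagreement.

**Lemma 3.** Let $e=(u,v)$ and $z\in Z$. Then $\Phi_e(Z)\le f_{e,z}(Z)$. If $Z\cap B_u(z)=\emptyset$, then also $\Phi_e(Z)\ge(\eta/24)f_{e,z}(Z)$.

Write $x(U)=\sum_{s\in U}x(s)$. A *star* consists of a center $z$ and a vector in
$$\mathcal P_z=\{x\in[0,1]^{V\setminus\{z\}}:\ x(B_y(z))\le1\text{ for all }y\in V\}.$$
Let $N_x$ contain each $s$ independently with probability $x(s)$. For $e=(u,v)$, put
$$F_{e,z}(x)=\mathbb E\,f_{e,z}\big(N_x\setminus B_u(z)\big).$$
This is the multilinear extension of a coverage function. It is therefore monotone and satisfies $F_{e,z}(\lambda x)\ge\lambda F_{e,z}(x)$ for $\lambda\in[0,1]$.

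Cheap stars come from last visits. For distinct $z,s\in A$, start a walk at $s$ and stop it at $z$. Let $w_z^A(s)$ be the probability that $s$ is the last node of $A\setminus\{z\}$ that it visits. Set $w_z^A=0$ outside $A\setminus\{z\}$.

**Lemma 4.** For every nonempty $A\subseteq V$ and every $z\in A$, the following hold.

1) $\sum_s p_y(s\mid z)w_z^A(s)\le1$ for all $y$. In particular, $w_z^A/2\in\mathcal P_z$.
2) $\sum_{z'\in A}\|w_{z'}^A\|_1\le2(|A|-1)$.
3) If $e=(u,v)$ and $h_u^A(z)\ge c$, then $F_{e,z}(w_z^A/2)\ge\rho_e(A,z)/8$.

We also need small sets that intercept walks before they concentrate on any other node. The following is a consequence of [15].

**Lemma 5.** There is an absolute constant $\kappa\ge1$ with the following property. For every distribution $\mu$ on $V$, nonempty $Z\subseteq V$, and integer $m\ge1$, one can find in expected polynomial time a set $T\subseteq Z$ with $|T|<m$ such that
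$$\sum_y\mu(y)\,p_y(s\mid T)\le\kappa/m\qquad\text{for all }s\in Z\setminus T .$$
For $m\ge2$, the set $T$ can be taken nonempty.

**Theorem 3.** In both models, there are a set $A$ with $|A|\le K$ and vectors $x_z\in\mathcal P_z$ for $z\in A$, with $\sum_z\|x_z\|_1\le K$, such that
$$\sum_{z\in A}W_z=\Omega(c/J)\,\Phi^*,\qquad\text{where}\quad W_z=\sum_{e=(u,v):\ h_u^A(z)\ge c}a_eF_{e,z}(x_z).$$

## V. Algorithms

### A. Star Generation

The algorithm does not know the set $A$ of Theorem 3. It instead produces many valuable stars, each with a set $C$ of users that it serves and a *cell* $D$ containing their blockers. Lemma 5 keeps the cells from overlapping too much.

The parameter $\ell\in\{1,\dots,K\}$ is a guess for the number of important stars. Put
$$L=\lceil K\log_2n\rceil,\qquad \gamma=\frac{32\kappa}{c^2\ell}.$$

**Algorithm 1: Stars$(\ell)$.** Set $\mathrm{load}(y)=0$ for all $y$. For $i=1,\dots,L$, do the following.

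1. Let $\mu(y)$ be proportional to $2^{\mathrm{load}(y)}$. Obtain $T$ from Lemma 5 with $Z=V$ and $m=\lceil c\ell/8\rceil$.
2. For each $z\notin T$, define
$$C(z)=\{y:p_y(z\mid T)\ge c/2\},\qquad D(z)=\{y:p_y(z\mid T)\ge c/4\}.$$
3. Among pairs with $z\notin T$, $x\in\mathcal P_z$, and $\|x\|_1\le2K/\ell$, find a pair $(z_i,x_i)$ that maximizes, within a factor $4$,
$$\sum_{e=(u,v):\ u\in C(z)}a_eF_{e,z}(x).$$
Denote its value by $\mathrm{val}_i$.
4. Record $C_i=C(z_i)$ and $D_i=D(z_i)$. Add one to the load of every node of $D_i$.

Let $W_{(\ell)}$ be the $\ell$th largest of the values $W_z$, or zero if $\ell>|A|$.

**Lemma 6.** Algorithm 1 can be implemented in expected polynomial time, and its output has the following properties.

1) If $u\in C_i$, then $\{u\}\cup B_u(z_i)\subseteq D_i$.
2) Every node lies in $D_i$ for at most $3\gamma L$ indices $i$.
3) With probability at least $1/2$, $\mathrm{val}_i\ge W_{(\ell)}/4$ for all $i$.

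### B. Sampling

Let $\delta=1/24$ and $q=\delta/(3\gamma L)$.

**Algorithm 2: Round.**

1. Choose each star $i$ independently with probability $q$.
2. Each chosen star proposes $z_i$ and the nodes of an independent random set $N_i$ distributed as $N_{\delta x_i}$.
3. Accept a proposal of star $i$ unless it lies in the cell of another chosen star.
4. Return the set $Z$ of accepted nodes if it has at most $K$ elements. Otherwise return $Z=\emptyset$.

**Lemma 7.** For any output of Algorithm 1, $\mathbb E\,\Phi(Z)\ge(\eta q\delta/48)\sum_i\mathrm{val}_i$.

The full algorithm runs both phases for every $\ell$ and keeps the set with the largest $\Phi$. If that set has fewer than two nodes, any two nodes replace it. The set is then split as in Lemma 1.

**Theorem 4.** On every strongly connected influence network, the algorithm runs in expected polynomial time and returns feasible seed sets with
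$$\mathbb E\,\mathrm{CA}(S_r,S_b)=\Omega\!\left(\frac{\mathrm{OPT}}{\lceil k_b/k_r\rceil\,\log^{d}(2k_r)}\right).$$
Here $d=6$ in the voter model, $d=2$ in the DeGroot model, and the implied constant is absolute.

## VI. Conclusion

For comparable budgets on strongly connected networks, co-activity under voter or DeGroot competition can be approximated within a polylogarithmic function of the budget. Under first-arrival competition, a nearly linear loss is unavoidable unless P = NP. The results are theoretical, and the constants are large.

Three questions remain. First, Theorems 1 and 4 leave open whether a constant ratio is possible. Second, we have not removed the factor $\lceil k_b/k_r\rceil$, so the guarantee is weak for very unequal budgets. Third, our analysis does not cover nonuniform seeding costs.

## Appendix: Proofs

Whenever different freezing sets are compared, we use the same underlying unfrozen walks. We also use the following inequality, valid for $z\in A$, $s\ne z$, and every $y$:
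$$h_y^A(z)\le 1-p_y(s\mid z)+p_y(s\mid A)\,h_s^A(z).\tag{1}$$
Indeed, a walk that enters $A$ at $z$ either reaches $z$ without visiting $s$, or visits $s$ before $A$ and then enters $A$ at $z$.

### A. Proof of Lemma 1

Partition an optimal $S_b$ into at most $\lceil k_b/k_r\rceil$ sets $S_b^i$ of size at most $k_r$. Suppose the walks frozen at $S_r\cup S_b$ have $M=\infty$, with one ending in $S_r$ and the other in $S_b^i$. Freezing only at $S_r\cup S_b^i$ gives the same two trajectories. Hence $\mathrm{OPT}\le\sum_i\Phi(S_r\cup S_b^i)$, which proves the first claim.

A random balanced split has nonempty parts of size at most $k_r$. It separates any two given nodes with probability at least $1/2$, which proves the second claim. ∎

### B. Proof of Theorem 1

Take a connected instance of Max-Cut. Replace each edge by two opposite arcs of rate $1$ and strength $1/2$, and let $k_r=k_b=n$. Every solution defines a random cut, and its co-activity is the expected size of that cut. Seeding all nodes realizes a maximum cut. The two optima therefore agree. Since co-activity is computable in polynomial time, the $17/16$ hardness of Max-Cut [22] applies. ∎

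### C. Proof of Theorem 2

Let $H$ be a graph on $\{1,\dots,k\}$ with independence number $\alpha$. Create nodes $o$ and $s_1,\dots,s_k$, and nodes $u_{ij},v_{ij}$ for $1\le i,j\le k$. Let
$$\Gamma_i=\{o\}\cup\{s_{i'}:i'\text{ is adjacent to }i\text{ in }H\}.$$
The in-neighbors of $u_{ij}$ are $\Gamma_i\cup\{s_i\}$, and those of $v_{ij}$ are $\Gamma_i\cup\{u_{ij}\}$. Add all arcs $(v_{ij},o)$ and $(o,s_i)$. The network is strongly connected. The arcs $(u_{ij},v_{ij})$ have strength one and all others have strength zero.

Seed $o$ blue, and seed $s_i$ red for each $i$ in a maximum independent set. For these $i$, every $u_{ij}$ becomes red and every $v_{ij}$ becomes blue. The optimum is thus at least $k\alpha$.

Now take any solution. Rank the nodes by activation time, with red before blue at equal times. A non-seed copies an in-neighbor of least rank, one round later. Call $i$ *active* if some pair $u_{ij},v_{ij}$ contains no seed and has two colors.

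If some node of $\Gamma_i$ ranks no later than $s_i$, both nodes of an unseeded pair copy the least rank in $\Gamma_i$. So for active $i$, the node $s_i$ ranks strictly before all of $\Gamma_i$. The active indices therefore form an independent set. At most $2k$ pairs contain a seed, so the co-activity is at most $k\alpha+2k\le3k\alpha$.

An approximation within factor $r$ thus estimates $\alpha$ within factor $3r$. Estimating $\alpha$ within $k^{1-\epsilon'}$ is NP-hard for every $\epsilon'>0$ [23]. ∎

### D. Proof of Lemma 2

Freeze the walks at $S$. Fix $s\in S$, put $\psi(y)=h_y^S(s)$ and $\rho=\rho_e(S,s)$, and let $\tau\le M$ be a stopping time. Define
$$\xi=\sqrt{\psi(X_\tau)},\qquad \zeta=\sqrt{\psi(Y_\tau)},\qquad g=\xi\zeta,$$
and let $\xi_0,\zeta_0,g_0$ be the corresponding values at time zero.

The processes $\psi(X_t)$ and $\psi(Y_t)$ are independent bounded martingales. Their product is a martingale, so $\mathbb Eg^2=g_0^2$. Their absolute difference is a submartingale, so
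$$\mathbb E(\xi-\zeta)^2\le\mathbb E|\xi^2-\zeta^2|\le\mathbb E|\psi(X_M)-\psi(Y_M)|=\rho .$$
Optional stopping also gives
$$\mathbb E(\xi-\zeta)^2=(\xi_0-\zeta_0)^2+2(g_0-\mathbb Eg).$$
If $g_0>0$, then
$$\mathbb E(\sqrt g-\sqrt{g_0})^2\le\frac{\mathbb E(g-g_0)^2}{g_0}=2(g_0-\mathbb Eg).$$
If $g_0=0$, then $g=0$ almost surely. In both cases,
$$(\xi_0-\zeta_0)^2+\mathbb E(\sqrt g-\sqrt{g_0})^2\le\rho .$$

The number $\sqrt g$ lies between $\xi$ and $\zeta$, and $\sqrt{g_0}$ lies between $\xi_0$ and $\zeta_0$. Hence both $|\xi-\xi_0|$ and $|\zeta-\xi_0|$ are at most
$$|\xi-\zeta|+|\sqrt g-\sqrt{g_0}|+|\xi_0-\zeta_0|.$$
By the Cauchy–Schwarz inequality, each has second moment at most $6\rho$. Thus
$$\mathbb E\big[(\xi-\xi_0)^2+(\zeta-\xi_0)^2\big]\le12\rho.\tag{2}$$

Let $\tau_U$ be the first time that either walk is in $U$, and take $\tau=\min\{\tau_U,M\}$. Since $U\supseteq S\setminus\{z\}$, freezing at $S$ and freezing at $z$ give the same trajectories through time $\tau_U$. Therefore $\Pr[\tau_U<M]=f_{e,z}(U)$. Sum (2) over $s\in I$. On the event $\tau_U<M$, the sum inside the expectation is at least $\beta$. ∎

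### E. Proof of Lemma 3

If $M=\infty$ and the walks end at different seeds, one of them reaches $Z\setminus\{z\}$ before $M$. Until the first such visit, freezing at $Z$ and freezing at $z$ agree. This gives the upper bound.

For the lower bound, every $y\in Z\setminus\{z\}$ has $h_u^Z(y)\le p_u(y\mid z)\le1-\eta$. The distribution $h_y^Z$ is concentrated on $y$, so
$$\sum_{s\in Z}\Big(\sqrt{h_y^Z(s)}-\sqrt{h_u^Z(s)}\Big)^2\ge\sum_{s\ne y}h_u^Z(s)\ge\eta .$$
Apply Lemma 2 with $S=I=Z$ and $U=Z\setminus\{z\}$. ∎

### F. Proof of Lemma 4

Write $w=w_z^A$.

*Part 1.* Consider a walk from $y$ stopped at $z$. By the strong Markov property, $p_y(s\mid z)w(s)$ is the probability that its last node in $A\setminus\{z\}$ is $s$. These events are disjoint, which proves the inequality. It follows that $w(B_y(z))\le1/(1-\eta)\le2$.

*Part 2.* Assume $|A|\ge2$. Let $P$ be the transition matrix of the successive visits of the walk's jump chain to $A$. This chain is irreducible. Let $\pi$ be its stationary distribution and $H$ its matrix of mean hitting times, with zero diagonal.

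Starting from $s$, the expected number of visits to $s$ before $z$ is $\pi_s(H_{sz}+H_{zs})$ [24, Ch. 2]. Hence
$$w_z^A(s)=\pi_sP_{sz}(H_{sz}+H_{zs}).$$
The mean return time to $s$ is $1/\pi_s$, so
$$\sum_{s,z}\pi_sP_{sz}H_{zs}=\sum_s\pi_s(1/\pi_s-1)=|A|-1 .$$

It remains to show $\sum_{s,z}\pi_sP_{sz}H_{sz}\le|A|-1$. This is Tetali's inequality [14], and we include a proof. Let $\Lambda$ be the restriction of $\mathrm{Id}-P$ to functions of $\pi$-mean zero, and let $\Lambda^*$ be its adjoint in $L^2(\pi)$. The fundamental matrix $\Theta$ acts as $\Lambda^{-1}$ on these functions and annihilates constants. It satisfies $H_{sz}=(\Theta_{zz}-\Theta_{sz})/\pi_z$ [24, Ch. 2]. Substitution gives
$$\sum_{s,z}\pi_sP_{sz}H_{sz}=\operatorname{tr}(\Lambda^{-1}\Lambda^*).$$

Suppose $\Lambda^*g=\lambda\Lambda g$ for a nonzero complex function $g$ of mean zero. By irreducibility, $\langle\Lambda g,g\rangle$ has positive real part. Its complex conjugate is $\langle\Lambda^*g,g\rangle$, so $|\lambda|=1$. The trace is a sum of $|A|-1$ such eigenvalues, which proves the inequality.

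*Part 3.* For the walks frozen at $z$, let $r(s)$ be the probability that $X$ visits $s$ before $M$. Let $\tilde X$ follow $X$ until $M$ and follow $Y$ afterward. It is a walk frozen at $z$, and it is Markov with respect to the joint filtration.

Let $\mathcal E$ be the event that the walks frozen at $A$ have $M=\infty$, $Y_\infty=z$, and $X_\infty\ne z$. On $\mathcal E$, consider the walks frozen only at $z$. The walk $Y$ never visits $A\setminus\{z\}$, while $X$ visits it before their meeting. So $\tilde X$ visits $A\setminus\{z\}$, and all these visits precede the meeting. Decompose by the last node $s$ of $\tilde X$ in that set, and apply the strong Markov property at the first visit to $s$. This gives
$$\Pr[\mathcal E]\le\sum_s r(s)w(s).$$

Let $N=N_{w/2}$. For each $s$, consider the event that $s\in N$, that $X$ visits $s$ before $M$, and that $X$ visits no node of $N\setminus\{s\}$ after its first visit to $s$. These events are disjoint. By Part 1 with $y=s$ and a union bound, the event for $s$ has probability at least $r(s)w(s)/4$. Hence $\Pr[\mathcal E]\le4\,\mathbb Ef_{e,z}(N)$. Exchanging the two walks and adding gives
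$$\rho_e(A,z)\le8\,\mathbb Ef_{e,z}(N).$$

Finally, each $s\in A\setminus\{z\}$ has $p_u(s\mid z)\le1-h_u^A(z)\le1-\eta$. So $N$ avoids $B_u(z)$, and $\mathbb Ef_{e,z}(N)=F_{e,z}(w/2)$. ∎

### G. Proof of Lemma 5

We use the following result for ranking preferences [15, Theorem 1 and Section 4]. There is an absolute constant $\kappa_0$ such that, given a list of rankings of a candidate set and an integer $m'\ge1$, a randomized polynomial-time algorithm finds at most $m'$ candidates with this property: every other candidate is placed above all of them by at most a $\kappa_0/m'$ fraction of the rankings.

For $m=1$, take $T=\emptyset$. For $m>n$, take $T=Z$. Otherwise, rank $Z$ by the first visits of a walk whose start is drawn from $\mu$. Such a ranking can be sampled in polynomial time, because each next entry has a computable hitting distribution. A node $s\notin T$ precedes all of $T$ with probability $\sum_y\mu(y)p_y(s\mid T)$.

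Sample $O(n^3)$ rankings. By Hoeffding's inequality and a union bound, with high probability they estimate all these at most $n2^n$ probabilities within $1/n\le1/m$. Apply the quoted result with $m'=m-1$, and take $\kappa=2\kappa_0+1$. The conclusion can be checked exactly, so the procedure can be repeated until it succeeds. Adding a node to an empty $T$ preserves the conclusion. ∎

### H. Proof of Theorem 3 for the Voter Model

Let $Z\ne\emptyset$ attain $\Phi^*$.

*Step 1: A hierarchy of centers.* Put $A_0=Z$. While $|A_j|\ge2$, apply Lemma 5 with candidate set $Z$, the uniform distribution on $A_j$, and $m=\lfloor|A_j|/2\rfloor+1$. This gives a nonempty $A_{j+1}\subseteq Z$ with $|A_{j+1}|\le|A_j|/2$ and
$$\sum_{y\in A_j}p_y(s\mid A_{j+1})\le2\kappa\qquad\text{for all }s\in Z\setminus A_{j+1}.$$
There are at most $J$ sets, and the last is a singleton. The sets need not be nested.

Fix $u$, and let $m_j=\max_y h_u^{A_j}(y)$. Let $s\in Z\setminus A_{j+1}$. A walk that visits $s$ before $A_{j+1}$ either does so strictly before entering $A_j$, or does so from its entry point in $A_j$ onward. Hence
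$$p_u(s\mid A_{j+1})\le\mathbf 1[s\notin A_j]\,p_u(s\mid A_j)+2\kappa m_j .$$
Assign $u$ to the first level $j$ with $m_j\ge c$, and to a center $z\in A_j$ attaining $m_j$. Induction over the earlier levels gives
$$p_u(s\mid A_j)\le2\kappa Jc=\tfrac1{128}\qquad\text{for all }s\in Z\setminus A_j.\tag{3}$$

Assign each edge $(u,v)$ to the level and center of $u$. Some level receives edges with $\sum a_e\Phi_e(Z)\ge\Phi^*/J$. Let $A$ be the set at that level.

*Step 2: The stars.* Fix $z\in A$ and put $\phi(y)=h_y^A(z)$. Form a digraph on $\{y\in Z\setminus A:\phi(y)\ge c/4\}$, with an arc from $y$ to $s\ne y$ whenever $p_y(s\mid A)\ge1/4$.

By [16], every finite digraph has an independent set that each vertex can reach by a path of length at most two. Let $Q_z$ be such a set. The strong Markov property gives $p_y(s\mid A)\ge p_y(y'\mid A)\,p_{y'}(s\mid A)$. Every vertex $y$ of the digraph therefore has a *representative* $s\in Q_z$ with
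$$p_y(s\mid A)\ge\tfrac1{16}.\tag{4}$$
Each node of $Q_z$ represents itself.

We claim that $|Q_z\cap B_y(z)|\le4/c$ for every $y\in V$. Take distinct $s,s'$ in this intersection. A walk from $y$ visits both before $z$ with probability greater than $1-2\eta$. By conditioning on which is visited first, this probability is at most $\max\{p_s(s'\mid z),p_{s'}(s\mid z)\}$. Assume without loss of generality that $p_s(s'\mid z)>1-2\eta$. By (1) and the independence of $Q_z$,
$$\phi(s)<2\eta+\tfrac14\phi(s')\le\tfrac12\phi(s)+\tfrac14\phi(s').$$
So the values of $\phi$ on the intersection differ pairwise by a factor greater than two. They lie in $[c/4,1]$, so there are at most $1+\log_2(4/c)\le4/c$ of them. This proves the claim.

Define
$$x_z=\tfrac12\big(\tfrac12w_z^A+\tfrac c4\mathbf 1_{Q_z}\big).$$
The claim and Lemma 4(1) give $x_z\in\mathcal P_z$. Each $s\in Z$ belongs to at most $4/c$ sets $Q_z$, because $\sum_zh_s^A(z)=1$. Together with Lemma 4(2), this gives $\sum_z\|x_z\|_1\le K$.

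*Step 3: Seeds at which $\phi$ changes.* Let $e=(u,v)$ be assigned to $A$ and $z$. Write $f=f_{e,z}$ and $\rho=\rho_e(A,z)$. Split $Z\setminus\{z\}$ into
$$U_1=\{y\in Z\setminus\{z\}:\ \phi(y)\le\phi(u)/4\ \text{ or }\ \phi(y)\ge4\phi(u)\}$$
and the remainder $U_2$. The set $U_1$ contains $A\setminus\{z\}$, and every $y\in U_1$ satisfies $(\sqrt{\phi(y)}-\sqrt{\phi(u)})^2\ge c/4$. Lemma 2 with $S=A$ and $I=\{z\}$ yields
$$f(U_1)\le48\rho/c.\tag{5}$$

*Step 4: The remaining seeds.* Let $Q'=Q_z\setminus B_u(z)$. Each $y\in U_2$ is a vertex of the digraph, and we claim that its representative $s$ lies in $Q'$. If $s\in B_u(z)$, then (1) and (3) give
$$\phi(u)\le\eta+\phi(s)/128.$$
Since $\eta\le\phi(u)/16$, this implies $\phi(s)\ge120\phi(u)$. By (4), $\phi(y)\ge\phi(s)/16>4\phi(u)$, which contradicts $y\in U_2$.

Put $S=A\cup Q'$ and $U=U_2\cup(S\setminus\{z\})$. We check that $h_y^S$ and $h_u^S$ have total variation distance at least $1/32$ for every $y\in U$.

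- If $y\in A\setminus\{z\}$, then $h_u^S(y)\le h_u^A(y)\le1/2$, because $z$ has the largest mass. Meanwhile $h_y^S(y)=1$.
- Otherwise, $y$ has a representative $s\in Q'$. Let $\chi(y')=p_{y'}(s\mid A)\in[0,1]$. Since $A\cup\{s\}\subseteq S$, the mean of $\chi$ under $h_{y'}^S$ equals $\chi(y')$ for every $y'$. By (3) and (4), $\chi(y)-\chi(u)\ge1/16-1/128>1/32$.

For any two distributions $\nu,\nu'$, the sum $\sum_s(\sqrt{\nu(s)}-\sqrt{\nu'(s)})^2$ is at least the square of their total variation distance. Lemma 2 with $I=S$, followed by Lemma 3, now gives
$$2^{-10}f(U_2)\le24\,\Phi_e(S)\le24f(S)\le24\big(f(Q')+f(U_1)\big).\tag{6}$$

Combining Lemma 3, (5), and (6), we obtain
$$\Phi_e(Z)\le f(U_1)+f(U_2)=O\big(f(Q')+\rho/c\big).$$
On the other hand, $F_{e,z}(x_z)\ge(c/8)f(Q')$, and $F_{e,z}(x_z)\ge\rho/16$ by Lemma 4(3). Thus $F_{e,z}(x_z)=\Omega(c)\,\Phi_e(Z)$. Summing with weights $a_e$ over the edges assigned to $A$ proves the theorem. ∎

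### I. Proof of Theorem 3 for the DeGroot Model

Let $Z\ne\emptyset$ attain $\Phi^*$. We choose $A\subseteq Z$ at random and put $x_z=w_z^A/2$. By Lemma 4, these vectors satisfy the constraints of the theorem for every choice of $A$.

Keep one node of $Z$ forever, and delete each other node after an independent exponential time of mean one. Let $Z_t$ be the set remaining at time $t$, and put $t_0=\ln(2K)$. With probability $1/2$, take $A=Z$. Otherwise take $A=Z_t$ for $t$ uniform in $[0,t_0+1]$.

By Lemma 4(3) and averaging, it suffices to show for every $e=(u,v)$ that
$$\mathbb E\sum_{z\in A:\ h_u^A(z)\ge1/4}\rho_e(A,z)=\Omega(1/J)\,\Phi_e(Z).\tag{7}$$

Suppose first that $h_u^Z(z)\ge1/4$ for some $z$. Lemma 3, and Lemma 2 with $S=Z$, $I=\{z\}$, and $U=Z\setminus\{z\}$, give $\Phi_e(Z)\le48\rho_e(Z,z)$. The choice $A=Z$ then proves (7).

Otherwise, let $\tau$ be the first time at which some node $z$ has mass $h_u^{Z_\tau}(z)\ge1/4$. With probability at least $1/2$, only one node remains at time $t_0$, so $\Pr[\tau\le t_0]\ge1/2$. Deleting nodes never lowers a surviving node's mass, and raises it by at most their total mass. Hence $z$ has mass less than $1/2$ at time $\tau$.

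Condition on the history through $\tau$, and consider the next $1/10$ units of time. The node $z$ is deleted with probability at most $1/10$. The total time-$\tau$ mass of the deleted nodes has mean at most $1/10$, so it exceeds $1/4$ with probability at most $2/5$. Thus, with probability at least $1/2$, the mass of $z$ stays in $[1/4,3/4]$ throughout this interval.

It follows that, with probability $\Omega(1/J)$, some $z\in A$ has $h_u^A(z)\in[1/4,3/4]$. For this $z$,
$$\rho_e(A,z)=h_u^A(z)\big(1-h_v^A(z)\big)+\big(1-h_u^A(z)\big)h_v^A(z)\ge\tfrac14 .$$
Since $\Phi_e(Z)\le1$, this proves (7). ∎

### J. Proof of Lemma 6

*Implementation.* For fixed $z$, the objective in step 3 is the multilinear extension of a monotone submodular function $g$ that can be evaluated exactly. The feasible region is an explicit down-closed polytope containing all unit vectors.

In this setting, continuous greedy finds, in polynomial time and with high probability, a point whose value is at least $1-1/e-\epsilon$ times the maximum of the extension over the polytope [17], [18]. We need only the factor $1/2$. The value found is then at least $g(V\setminus\{z\})/(2n)$, so sampling estimates it within ten percent. Comparing the estimates over all $z$ gives the factor $4$. By repetition, all calls succeed simultaneously with probability at least $1/2$.

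*Part 1.* Clearly $C_i\subseteq D_i$. Let $T$ be the set used in round $i$. For $u\in C_i$ and $s\in B_u(z_i)$, inequality (1) with $A=T\cup\{z_i\}$ gives $p_s(z_i\mid T)\ge c/2-\eta\ge c/4$.

*Part 2.* In each round, Lemma 5 and Markov's inequality give $\mu(D_i)\le4\kappa/(cm)\le\gamma$. The sum $\sum_y2^{\mathrm{load}(y)}$ therefore grows by a factor of at most $1+\gamma$ per round. Every final load is at most
$$\log_2n+2\gamma L\le3\gamma L,$$
where we used $\gamma\ge1/K$.

*Part 3.* Assume $\ell\le|A|$ and consider any round. Call $z\in A$ *spoiled* if $h_s^A(z)\ge c/2$ for some $s\in T$. Each $s$ spoils at most $2/c$ centers, and $|T|<c\ell/8$. So fewer than $\ell/4$ centers are spoiled. Fewer than $\ell/2$ centers have $\|x_z\|_1>2K/\ell$.

Hence one of the $\ell$ most valuable centers, say $z$, is unspoiled and has $\|x_z\|_1\le2K/\ell$. In particular, $z\notin T$. A walk that enters $A$ at $z$ either avoids $T$ on the way or passes through it, so
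$$h_u^A(z)\le p_u(z\mid T)+c/2 .$$
Every $u$ with $h_u^A(z)\ge c$ therefore lies in $C(z)$. The pair $(z,x_z)$ is feasible in step 3 and has value at least $W_z\ge W_{(\ell)}$. ∎

### K. Proof of Lemma 7

Fix $e=(u,v)$. For each $i$ with $u\in C_i$, let $\mathcal G_i$ be the event that all of the following hold:

- star $i$ is chosen;
- neither $u$ nor $z_i$ lies in the cell of another chosen star;
- $N_i\cap B_u(z_i)=\emptyset$;
- at most $K$ proposals are made in total.

These events are disjoint, because $u\in D_i$ for every such $i$. On $\mathcal G_i$, the center $z_i$ is accepted. By Lemma 6(1), every proposal of another star that lies in $B_u(z_i)$ is rejected, so $Z\cap B_u(z_i)=\emptyset$. Lemma 3 gives
$$\mathbb E\,\Phi_e(Z)\ge\frac{\eta}{24}\sum_{i:\,u\in C_i}\mathbb E\big[\mathbf 1_{\mathcal G_i}f_{e,z_i}(Z)\big].\tag{8}$$

Fix $i$ and a realization $R$ of $R_{e,z_i}$, drawn independently of the algorithm. Since all coordinates of $x_i$ are at most one, there is a set $R'\subseteq R\setminus B_u(z_i)$ with
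$$\min\{1,x_i(R\setminus B_u(z_i))\}\le x_i(R')\le2 .$$

For $s\in R'$ with $x_i(s)>0$, condition on star $i$ being chosen and $s\in N_i$. This event has probability $q\delta x_i(s)$. We bound four conditional failure probabilities.

1) Another node of $R'$ lies in $N_i$ with probability at most $2\delta$.
2) The set $N_i$ meets $B_u(z_i)$ with probability at most $\delta$, because $x_i\in\mathcal P_{z_i}$.
3) One of $u,z_i,s$ lies in the cell of another chosen star with probability at most $3\delta$, by Lemma 6(2).
4) There are more than $K$ proposals with probability at most $6\delta$.

To verify the fourth bound, note that the expected number of other chosen stars is at most $qL\le\delta\ell/3$. Each makes at most $3K/\ell$ proposals in expectation. Star $i$ makes at most $2\delta K$ proposals besides $z_i$ and $s$ in expectation. The number of additional proposals therefore has mean at most $3\delta K$. A failure requires at least $K-1\ge K/2$ of them, so Markov's inequality applies.

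The four bounds sum to $12\delta=1/2$. If no failure occurs, then $\mathcal G_i$ holds, $s\in Z$, and $N_i\cap R'=\{s\}$. These outcomes are disjoint for different $s$, so
$$\Pr[\mathcal G_i\text{ and }R\cap Z\ne\emptyset]\ge\frac{q\delta}{2}\min\{1,x_i(R\setminus B_u(z_i))\}.$$
By a union bound, the mean of the minimum over $R$ is at least $F_{e,z_i}(x_i)$. Substitute this into (8), multiply by $a_e$, and sum over $e$. ∎

### L. Proof of Theorem 4

We have $\sum_zW_z\le(1+\ln K)\max_\ell\ell W_{(\ell)}$. By Theorem 3, some $\ell\le K$ therefore satisfies
$$\ell W_{(\ell)}=\Omega(c/J^2)\,\Phi^* .$$
For this $\ell$, Lemmas 6 and 7 give
$$\mathbb E\,\Phi(Z)=\Omega\big(\eta qLW_{(\ell)}\big)=\Omega\big(c^3\ell W_{(\ell)}\big)=\Omega(c^4/J^2)\,\Phi^* .$$
This is $\Omega(\Phi^*/J^6)$ in the voter model and $\Omega(\Phi^*/J^2)$ in the DeGroot model.

Taking the best set over all $\ell$ cannot lower the value. A set with fewer than two nodes has $\Phi=0$, so replacing it loses nothing. Since $J=O(\log(2k_r))$, Lemma 1 completes the proof. ∎
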